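# One Gradient per Visit: The Limits of Exact Memoryless Chain Passing in Federated Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated stochastic gradient Langevin dynamics (FSGLD) passes a Markov chain to a randomly chosen client, which updates it many times using its own data and fixed likelihood surrogates. We ask how far this design can be improved if the local update may be any Markov kernel. Suppose that there are at least three clients and that only the current state is remembered between visits. Suppose also that the posterior must be exactly invariant over a class of Lipschitz surrogate errors that contains the linear ones. Under a tail condition, we prove that each client's kernel is then affine in a single gradient, taken where the chain arrives. Further use of the local data therefore cannot help. For Gaussian priors and surrogates, well-conditioned posteriors and balanced clients, the optimal number of visits per effective sample is $\Theta(dL^2)$. Here $d$ is the dimension, $L\ge1$ is the total gradient error that the method tolerates, and the actual error is at most $L/2$. With two clients, both conclusions fail. We also bound how far a slightly biased method can move in one round.

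## 1 Introduction

Markov chain Monte Carlo (MCMC) on federated data is usually limited by communication. Distributed stochastic gradient Langevin dynamics (Ahn et al., 2014) saves communication by letting a client take many steps before it hands the chain on. On heterogeneous data, these steps pull the chain towards the client's local posterior.

El Mekkaoui et al. (2021) counter this pull with *conducive gradients*, which are built from surrogates of the local likelihoods that are shared once. In their Gaussian experiment the surrogates equal the likelihoods, and the resulting method, FSGLD, tolerates long delays. Their convergence proof, however, draws a new client at every step, and their bound contains a bias term.

This leaves a natural question. Can a better correction remove the bias for imperfect surrogates and still profit from long local runs? Candidates include local Metropolis steps, higher-order integrators and exact simulation of a local diffusion.

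To treat all candidates at once, we keep the communication pattern of FSGLD and allow an arbitrary local update. We call such a method a *relay*. It is *exact* if it preserves the posterior for every surrogate error in a given class. We assume that this class consists of Lipschitz functions and contains the linear ones (Assumption 1). We show the following.

i) With at least three clients, an exact relay depends on a client's data only through one gradient at the incoming point, and it does so affinely (Theorem 1).

ii) This forces a lower bound on the mean squared error (MSE) of the estimated posterior mean. The bound holds on every instance whose total surrogate error is below the tolerance, including instances with perfect surrogates (Theorem 2).

iii) A one-gradient relay attains the bound up to a universal constant, for Gaussian priors and surrogates and well-conditioned posteriors (Theorem 3).

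iv) With two clients, there is an exact relay that is not affine and that beats the bound by a factor of order $d$ on some instances (Proposition 1).

v) If a small bias is allowed, uniformly over all Lipschitz errors, the distance moved in one round is still limited, even when several clients cooperate (Theorem 4).

Earlier lower bounds for subsampling MCMC count oracle calls. Ours allow unlimited local computation and apply with as few as three clients. They do not cover persistent memory at the clients or the server, or deterministic visiting orders.

Section 2 fixes notation and recalls FSGLD. Section 3 defines relays, Section 4 states the main results, and Section 5 gives two examples. Sections 6 and 7 discuss related work and conclude.

## 2 Background and notation

The data are split into shards $\mathbf x_1,\dots,\mathbf x_S$, and the parameter is $\theta\in\mathbb R^d$. Client $s$ has published a surrogate $q_s$ of its likelihood. Define the surrogate posterior and the *residuals* by
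$$\pi_0(\theta)\propto p(\theta)\prod_s q_s(\theta),\qquad r_s(\theta)=\log p(\mathbf x_s|\theta)-\log q_s(\theta).$$
We ignore additive constants in residuals. The posterior is $\pi\propto e^{r}\pi_0$, where $r=\sum_s r_s$. We write $|\cdot|$ for the Euclidean norm and $K\phi(\theta)=\int K(\theta,dy)\phi(y)$ for the action of a kernel.

### 2.1 FSGLD

The server picks client $s$ with probability $f_s>0$, independently of the past. With full-shard gradients, the client repeats
$$\theta\leftarrow\theta+\frac h2\Big(\nabla\log\pi_0(\theta)+\frac1{f_s}\nabla r_s(\theta)\Big)+\eta,\qquad \eta\sim\mathcal N(0,hI),$$
and its last iterate goes to the next client. For $T$ steps, shard sizes $N_s$ and mini-batch size $m$, El Mekkaoui et al. (2021, Theorem 2) state the MSE bound
$$C\Big(\frac1{mT}\sum_s\frac{N_s^2\epsilon_s^2}{f_s}+\frac1{hT}+h^2\Big).\tag{1}$$
The constants $\epsilon_s$ measure surrogate quality, and their definition implies $|\nabla r_s|\le N_s\epsilon_s$.

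## 3 Relays: chain passing with arbitrary local updates

Fix the surrogates, and let $\mathcal R_s$ be the set of residuals of client $s$ that a method must handle. A **relay** specifies a Markov kernel $K_s^{u}$ on $\mathbb R^d$ for each client $s$ and each $u\in\mathcal R_s$. One visit has kernel
$$P=\sum_s f_sK_s^{r_s}.$$
We write $P^0=\sum_sf_sK_s^0$, and $\theta_t$ for the state after $t$ visits. The relay is **exact** if $\pi P=\pi$ for all $r_1\in\mathcal R_1,\dots,r_S\in\mathcal R_S$.

The kernels may depend on the surrogates in any way. We assume no reversibility, no continuity in $u$ and no limit on computation. In particular, FSGLD with a fixed step size and any number of local steps is a relay. If several shards produce the same residual, we fix one of them. Step 3 of the proof of Theorem 1 applies to each such shard, so the choice does not affect that theorem.

**Assumption 1.** The density $\pi_0$ is positive and $C^1$, and $\int e^{c|\theta|}\pi_0<\infty$ for all $c$. For some $L_s>0$, the class $\mathcal R_s$ consists of $L_s$-Lipschitz functions and contains $\theta\mapsto a\cdot\theta$ for all $|a|\le L_s$.

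Gaussian priors and surrogates satisfy the conditions on $\pi_0$. A linear residual corresponds to a Gaussian surrogate whose mean is misplaced. Put
$$L=\sum_sL_s,\qquad G=\max_s\frac{L_s}{f_s}.$$
Then $G\ge L$, with equality when the clients are *balanced*, meaning $f_s=L_s/L$.

Algorithm 1 will show that our lower bound is attained. We set $\nabla r_s=0$ where $r_s$ is not differentiable.

> **Algorithm 1 (client $s$, incoming state $\theta$).** Let $\ell=1/(2L)$.
>
> 1. With probability $1-L_s/(f_sG)$, return $\theta$.
> 2. Draw a unit vector $v$ with density $1+\ell\,(L/L_s)\,v\cdot\nabla r_s(\theta)$ relative to the uniform law on the sphere.
> 3. Move from $\theta$ with velocity $v$, reversing the velocity at rate $(-v\cdot\nabla\log\pi_0)_+$, evaluated at the current position and velocity.
> 4. Return the position after an independent exponential time with mean $\ell$.

**Remark 1 (Origin of the update).** Step 3 is a one-dimensional zig-zag process (Bierkens et al., 2019), and Step 2 resembles the Barker proposal (Livingstone and Zanella, 2022). Exact subsampling through piecewise deterministic dynamics is a known idea. We only need a version that passes no velocity between clients.

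## 4 Analysis

We first characterize exact relays, then bound their error, and finally allow a bias. The proofs are in the appendices.

### 4.1 Structure of exact relays

**Theorem 1.** Let $S\ge3$ and let Assumption 1 hold. A relay is exact if and only if there is a bounded $\mathbb R^d$-valued signed kernel $k$ with the following two properties. First, for every $s$, every $u\in\mathcal R_s$ and almost every $\theta$,
$$K_s^u(\theta,\cdot)=K_s^0(\theta,\cdot)+\frac1{f_s}\nabla u(\theta)\cdot k(\theta,\cdot).\tag{2}$$
Second, for every bounded measurable $\phi$ and every $g\in C_c^\infty(\mathbb R^d)$,
$$\int\big[g\,(P^0\phi-\phi)+\nabla g\cdot k\phi\big]\,\pi_0=0.\tag{3}$$
The "if" direction holds for every $S$.

Thus a client may read its data at any number of points, but the law of its output is determined by the gradient at the first one. Every exact relay can be simulated with one gradient of the local likelihood per visit.

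The kernel $k$ is shared by all clients, and it must be small because (2) is nonnegative. Let $\rho$ be the Lipschitz constant of the actual total residual $r$. When $\rho<L$, define
$$\Lambda=G(L-\rho).$$

**Lemma 1.** Consider an exact relay in the setting of Theorem 1, and an instance with $\rho<L$. For almost every $\theta$ we have $k(\theta,dy)=w(\theta,y)P(\theta,dy)$, where
$$|w|\le\frac1{L-\rho},\qquad\int w\,P(\theta,dy)=0,\qquad\int|w|^2P(\theta,dy)\le\frac1\Lambda.$$

### 4.2 Convergence of exact relays

Let $\bar\theta$ be the posterior mean, $V=\mathbb E_\pi|\theta-\bar\theta|^2$, and $\hat\theta=T^{-1}\sum_{t=1}^T\theta_t$.

**Theorem 2.** Let $S\ge3$ and let Assumption 1 hold. For every exact relay, every instance with $\rho<L$ and every $T\ge1$, the chain started from $\pi$ satisfies
$$\mathbb E|\theta_1-\theta_0|^2\le\frac4\Lambda,\qquad\mathbb E|\hat\theta-\bar\theta|^2\ge\frac{V^2}{V+T/\Lambda}.$$

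The effective sample size $V/\mathbb E|\hat\theta-\bar\theta|^2$ is therefore at most $1+T/(\Lambda V)$.

FSGLD also stores the iterates produced within a visit. If these are unbiased too, they change only the constant.

**Corollary 1.** In the setting of Theorem 2, suppose that each visit also reports a fixed number of local iterates. Suppose that the law of a uniformly chosen one defines an exact relay. If $T\ge\Lambda V\ge20$, the average of all reported iterates has MSE at least $\Lambda V^2/(4T)$.

In the *Gaussian location model*, $\pi_0=\mathcal N(0,I)$ and $r_s(\theta)=a_s\cdot\theta$, so that $\pi=\mathcal N(\sum_sa_s,I)$. In this model, other starts and other estimators do not help either.

**Corollary 2.** Let $S\ge3$, let Assumption 1 hold with $\pi_0=\mathcal N(0,I)$, and start an exact relay from a fixed absolutely continuous law. For every estimator of $\bar\theta$ based on $\theta_0,\dots,\theta_T$, there is a Gaussian location instance with $\rho\le L/2$ on which its MSE is at least
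$$\min\Big\{\frac{d^2GL}{4T},\ \frac{L^2}{80}\Big\}.$$

We now give the matching upper bound. Write $\hat\phi=T^{-1}\sum_{t=1}^T\phi(\theta_t)$ and $\bar\phi=\int\phi\,d\pi$.

**Theorem 3.** Under Assumption 1, Algorithm 1 is exact. Suppose in addition that $\pi_0=\mathcal N(0,I)$, that $L\ge1$, and that $\pi$ is $C^2$ with $\frac12I\preceq-\nabla^2\log\pi\preceq2I$. Then, for a universal constant $C$ and every $\phi\in L^2(\pi)$, the chain started from $\pi$ satisfies
$$\mathbb E(\hat\phi-\bar\phi)^2\le C\,\frac{dGL}{T}\operatorname{Var}_\pi\phi.$$

These posteriors have $d/2\le V\le2d$. Hence, for $S\ge3$, $\rho\le L/2$ and $T\ge2dGL$, the best MSE of $\hat\theta$ over all exact relays is
$$\Theta\big(d^2GL/T\big).$$

**Remark 2 (Comparison with the FSGLD bound).** The best step size in (1) gives the rate $T^{-2/3}$. In the setting of Theorem 3, both step-size terms can be removed without changing the communication pattern. The heterogeneity term cannot. Taking $L_s=N_s\epsilon_s$ gives $GL\ge\sum_sN_s^2\epsilon_s^2/f_s$. An exact relay therefore needs at least a constant times $d\sum_sN_s^2\epsilon_s^2/f_s$ visits per effective sample, even if every client reads its whole shard.

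### 4.3 Small bias and several clients per round

Now let each round involve a random set $J$ of at most $n$ clients, drawn from a fixed distribution. The next state is drawn from an arbitrary kernel that depends on $J$ and on $(r_s)_{s\in J}$. This allows any interaction among the selected clients, including averaging.

Call such a method *$\delta$-exact* if $\sup_A|\pi P(A)-\pi(A)|\le\delta$ on every admissible instance. This holds whenever $P$ has a stationary law within total variation distance $\delta/2$ of $\pi$.

**Theorem 4.** Let Assumption 1 hold with each $\mathcal R_s$ equal to the class of all $(L/S)$-Lipschitz functions. Let $S\ge2n$ and $0<\delta\le1/4$, and put $d_\delta=\min\{d,\lfloor\frac12\log_2(1/\delta)\rfloor\}$. Run a $\delta$-exact method from $\pi$ on an instance whose residuals are all $L/(2S)$-Lipschitz. Then, for all $z>0$,
$$\mathbb P\Big(|\theta_1-\theta_0|\ge48z\,\frac nL\sqrt{\frac d{d_\delta}}\Big)\le30e^{-z}+60\sqrt\delta.$$

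For $n=1$ and a standard Gaussian posterior, the scale $L^{-1}\sqrt{d/d_\delta}$ is attained up to constants whenever it is at most $1$ (Appendix E). Theorem 4 bounds movement only. We do not claim an MSE lower bound for biased methods.

## 5 Examples

### 5.1 Gaussian means and delayed communication

**Model:** We take the model of El Mekkaoui et al. (2021, Section 5.1). It has a standard normal prior and $N$ observations with law $\mathcal N(\theta,I)$.

**Choice of $q_s$'s:** Let $q_s=\mathcal N(m_s,N_s^{-1}I)$, where $m_s$ estimates the shard mean $\bar{\mathbf x}_s$. After standardizing $\pi_0$, this is the Gaussian location model with $a_s=N_s(\bar{\mathbf x}_s-m_s)/\sqrt{N+1}$.

**Results:** Suppose that the surrogates happen to be perfect. A client that trusted them could return an independent posterior draw at every visit. An exact relay with $S\ge3$ must also be correct when they are not perfect. By Theorem 2, its effective sample size on the perfect instance is at most $1+T/(dGL)$.

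If a relay is exact for errors $a_s$ of every size, we may let all $L_s\to\infty$ in Theorem 2. Then $\theta_1=\theta_0$ almost surely, so the relay never moves.

### 5.2 Two clients

**Setting:** Take the Gaussian location model with $S=2$ and $f_1=f_2=1/2$. Let each $\mathcal R_s$ be the class of linear residuals with $|a|\le L/2$. Put $\sigma^2=1/(d+L^2)$ and
$$Q(\theta,dy)=\mathcal N(y|\theta,\sigma^2I)\min\{1,\pi_0(y)/\pi_0(\theta)\}\,dy.$$
A client with residual $a\cdot\theta$ moves according to $\frac12e^{a\cdot(y-\theta)}Q(\theta,dy)$ and otherwise stays put. When $a_1=a_2$, this is the square-root locally balanced weighting of Zanella (2020).

**Results:** This kernel is not affine in $a$, yet the following holds.

**Proposition 1.** This relay is exact. If $a_1+a_2=0$ and the chain starts from $\pi$, then $\mathbb E|\hat\theta-\bar\theta|^2\le Cd(d+L^2)/T$ for a universal constant $C$.

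With three balanced clients, the same $L$ and $\sum_sa_s=0$, Theorem 2 gives an MSE of at least $d^2L^2/(2T)$ for $T\ge dL^2$. When $L^2\ge d$, the third client thus costs a factor of order $d$.

## 6 Related work

**Federated MCMC.** Later methods use averaging, compression, control variates or Hamiltonian dynamics (Deng et al., 2021; Vono et al., 2022; Plassier et al., 2023; Liang et al., 2026). These works analyze particular algorithms. Bierkens and Duncan (2022) give an exact federated sampler, which carries a velocity and consults every client at each event. Ma et al. (2015) characterize the diffusions that preserve a given target. Theorem 1 instead characterizes discrete-time kernels under a constraint on who knows which factor.

**Lower bounds for subsampling.** The closest result is that of Zhang et al. (2020), who bound the batch size of exact stateless mini-batch Metropolis–Hastings tests. For tests that keep a constant fraction of the spectral gap with constant batch size, their bound limits proposals to length $O(1/L)$. This is the scale in Theorem 2. Johndrow et al. (2020) bound the number of data accesses of subsampling chains.

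For gradient noise of variance $L^2$ and unit strong convexity, the argument of Chatterji et al. (2022) gives $\Omega(L^2)$ queries, as noted by Chen et al. (2026). The latter show that algorithms with memory match this noise term up to logarithms, with no factor $d$.

These results count queries, so they do not restrict a method that reads each of three shards in full. Our bound comes from exactness and the lack of memory, and it exceeds the oracle bound by the factor $d$.

**Splitting and local steps in optimization.** Ryu (2020) proves that resolvent splitting without lifting is possible for two operators and impossible for three. Our threshold is analogous, although his class consists of linear combinations and compositions of resolvents, and ours contains all kernels. Wang (2026) gives a sharp trade-off between bias and conditioning for a class of local updates in federated optimization.

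**Proof techniques.** Theorem 1 reduces to the classical Cauchy–Pexider equation (Aczél, 1966). Theorem 2 is a Cramér–Rao argument on path space. Corollary 2 combines a bound on the trace of the Fisher information with the van Trees inequality, as in Barnes et al. (2020). The proof of Theorem 4 resembles packing arguments in differential privacy (Hardt and Talwar, 2010).

## 7 Conclusion

We determined what exact samplers can do with the communication pattern of FSGLD, under Assumption 1 and with at least three clients. The bias can be removed, but only by kernels that are affine in one gradient. In the well-conditioned setting of Section 4.2, the optimal cost is $\Theta(dGL)$ visits per effective sample. To profit from local data beyond that gradient, a method must accept a bias, assume more about the residuals, or change the protocol. The optimal MSE of biased relays and of relays with auxiliary variables remains open.

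## References

- Aczél, J. (1966). *Lectures on Functional Equations and Their Applications.* Academic Press.
- Ahn, S., Shahbaba, B., Welling, M. (2014). Distributed stochastic gradient MCMC. *ICML.*
- Andrieu, C., Lee, A., Power, S., Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* arXiv:2211.08959.
- Ascolani, F., Lavenant, H., Zanella, G. (2024). Entropy contraction of the Gibbs sampler under log-concavity. arXiv preprint.
- Barnes, L. P., Han, Y., Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR.*
- Bierkens, J., Duncan, A. B. (2022). Federated Bayesian computation via piecewise deterministic Markov processes. arXiv:2210.13816.
- Bierkens, J., Fearnhead, P., Roberts, G. (2019). The zig-zag process and super-efficient sampling for Bayesian analysis of big data. *Ann. Statist.*
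- Chatterji, N., Bartlett, P., Long, P. (2022). Oracle lower bounds for stochastic gradient sampling algorithms. *Bernoulli.* arXiv:2002.00291.
- Chen, F., Chewi, S., Daskalakis, C., Rakhlin, A. (2026). High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342.
- Deng, W., Zhang, Q., Ma, Y.-A., Song, Z., Lin, G. (2021). On convergence of federated averaging Langevin dynamics. arXiv:2112.05120.
- El Mekkaoui, K., Mesquita, D., Blomstedt, P., Kaski, S. (2021). Federated stochastic gradient Langevin dynamics. *UAI.* arXiv:2004.11231.
- Gill, R. D., Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli.*
- Hardt, M., Talwar, K. (2010). On the geometry of differential privacy. *STOC.*
- Johndrow, J. E., Pillai, N. S., Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.
- Liang, J., Wang, L., Lin, G., Song, Q. (2026). Breaking the $\sqrt d$ communication barrier in federated sampling with adaptive Hamiltonian Monte Carlo. arXiv:2611.11744.
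- Livingstone, S., Zanella, G. (2022). The Barker proposal: combining robustness and efficiency in gradient-based MCMC. *JRSS B.*
- Ma, Y.-A., Chen, T., Fox, E. (2015). A complete recipe for stochastic gradient MCMC. *NeurIPS.*
- Plassier, V., Durmus, A., Moulines, E. (2023). Federated averaging Langevin dynamics: toward a unified theory and new algorithms. *AISTATS.* arXiv:2211.00100.
- Ryu, E. K. (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.* arXiv:1802.07534.
- Vono, M., Plassier, V., Durmus, A., Dieuleveut, A., Moulines, E. (2022). QLSD: quantised Langevin stochastic dynamics for Bayesian federated learning. *AISTATS.* arXiv:2106.00797.
- Wang, M. (2026). Faster to the wrong answer: the price of local updates in federated optimization. arXiv:2611.24057.
- Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *JASA.*
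- Zhang, R., Cooper, A. F., De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis–Hastings. *NeurIPS.* arXiv:2006.11677.

## Appendix A. Background results

For a kernel $P$ that preserves $\pi$, reversible or not, define
$$\mathcal E_P(\phi)=\langle\phi,(I-P)\phi\rangle_\pi=\tfrac12\mathbb E\big(\phi(\theta_1)-\phi(\theta_0)\big)^2.$$
We use four known results. In (F1) and (F2), $\gamma\propto e^{-U}$ is a density on $\mathbb R^j$ with $U\in C^2$ and $\alpha I\preceq\nabla^2U\preceq\beta I$, where $\alpha>0$.

**(F1)** (Andrieu et al., 2024, Theorem 1.) Random-walk Metropolis for $\gamma$ with $\mathcal N(0,\sigma^2I)$ increments satisfies $\mathcal E(\phi)\ge c_0\,\alpha\sigma^2e^{-2\beta j\sigma^2}\operatorname{Var}_\gamma\phi$, with a universal $c_0>0$.

**(F2)** (Ascolani et al., 2024.) We have $\operatorname{Var}_\gamma\phi\le(\beta/\alpha)\sum_{i=1}^j\mathbb E\operatorname{Var}_\gamma(\phi\,|\,\theta_{-i})$. For the Gaussian location model, the Efron–Stein inequality suffices.

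**(F3)** (Bierkens et al., 2019.) Let $\gamma$ be a positive $C^1$ density on $\mathbb R$. Motion with velocity $v\in\{\pm1\}$, reversed at rate $(-v(\log\gamma)')_+$, preserves $\gamma\otimes\mathrm{Unif}\{\pm1\}$.

**(F4)** (Gill and Levit, 1995.) Consider a regular model with parameter $\mu$ in a cube of $\mathbb R^d$ and Fisher information $\mathcal I(\mu)$. Let $\lambda$ be a smooth prior density that vanishes on the boundary. The Bayes MSE of every estimator is at least $d^2\big/\big(\int\operatorname{tr}\mathcal I\,d\lambda+\int|\nabla\lambda|^2/\lambda\big)$.

We also need an elementary bound.

**Lemma 2.** If $\mathcal E_P(\phi)\ge\lambda\operatorname{Var}_\pi\phi$ for all $\phi\in L^2(\pi)$, then the stationary chain satisfies $\mathbb E(\hat\phi-\bar\phi)^2\le4\operatorname{Var}_\pi\phi/(\lambda T)$.

*Proof.* Center $\phi$ and put $u_j=\sum_{i<j}P^i\phi$. Then
$$\lambda\|u_j\|^2\le\langle u_j,\phi-P^j\phi\rangle\le2\|u_j\|\|\phi\|,$$
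so $\|u_j\|\le2\|\phi\|/\lambda$. Hence $\mathbb E\big(\sum_{t=1}^T\phi(\theta_t)\big)^2\le2\sum_{j=1}^T\langle\phi,u_j\rangle\le4T\|\phi\|^2/\lambda$. ∎

## Appendix B. Proof of Theorem 1 and Lemma 1: Structure

We use uniqueness of the Laplace transform in the following form.

**(U)** If $|g(\theta)|\le Ce^{C|\theta|}$ and $\int e^{\mu\cdot\theta}g\,\pi_0=0$ for all real $\mu$ near $0$, then $g=0$ almost everywhere.

Indeed, the integral is entire in $\mu\in\mathbb C^d$ by Assumption 1. It therefore vanishes identically, and so does the Fourier transform of $g\pi_0$.

Fix a bounded measurable $\phi$, and put
$$\Gamma=P^0\phi-\phi,\qquad D_s^u=f_s(K_s^u\phi-K_s^0\phi).$$
We write $D_s^a$ and $K_s^a$ when $u(\theta)=a\cdot\theta$. Exactness says that, for all such $\phi$ and all admissible residuals,
$$\int e^{r_1+\dots+r_S}\Big(\Gamma+\sum_sD_s^{r_s}\Big)\pi_0=0.\tag{4}$$
Assume (4). Set $\varepsilon=\frac13\min_sL_s$, and define $k=(k_1,\dots,k_d)$ by
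$$k_i=\varepsilon^{-1}f_1\,(K_1^{\varepsilon e_i}-K_1^0).$$
This kernel is bounded, does not depend on $\phi$, and has total mass zero.

**Step 1: small linear residuals.** Take distinct clients $s,s',s''$ and vectors $a,b,\mu$ of norm at most $\varepsilon$. Give these clients the linear residuals
$$(a+b,\ 0,\ \mu-a-b)\qquad\text{or}\qquad(a,\ b,\ \mu-a-b),$$
and give every other client the residual $0$. Both instances are admissible and have the same posterior. Subtracting the two copies of (4) cancels the third client:
$$\int e^{\mu\cdot\theta}\big(D_s^{a+b}-D_s^a-D_{s'}^b\big)\pi_0=0.$$
The third client lets $\mu$ vary while $a$ and $b$ stay fixed. So (U) gives $D_s^{a+b}=D_s^a+D_{s'}^b$ in $L^\infty$.

Taking $a=0$ shows that $D_s^b$ does not depend on $s$ when $|b|\le\varepsilon$. Thus $a\mapsto D_1^a\in L^\infty$ is additive on the ball of radius $\varepsilon$. For an integer $j\ge1$ and $|a|\le\varepsilon/j$, additivity gives
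$$\|D_1^a\|_\infty=\|D_1^{ja}\|_\infty/j\le2\|\phi\|_\infty/j.$$
The map is therefore continuous, and hence linear. We conclude that
$$D_s^a=a\cdot k\phi\quad\text{a.e., for all }s\text{ and all }|a|\le\varepsilon.\tag{5}$$

**Step 2: the balance equation.** Give one client the residual $a\cdot\theta$ and the others $0$. By (4) and (5),
$$\int e^{a\cdot\theta}(\Gamma+a\cdot k\phi)\,\pi_0=0\qquad(|a|\le\varepsilon).$$
The left side is entire in $a$, so it also vanishes for imaginary $a$. Integrating over imaginary $a$ against the Fourier transform of $g\in C_c^\infty$ gives (3).

Equation (3) extends by mollification to compactly supported Lipschitz $g$. For Lipschitz $u$, it then extends to $g=e^u$ by a cutoff, because $\Gamma$ and $k\phi$ are bounded while $e^u$ and $|\nabla e^u|$ are $\pi_0$-integrable. Thus (3) implies
$$\int e^u(\Gamma+\nabla u\cdot k\phi)\,\pi_0=0\quad\text{for every Lipschitz }u.\tag{6}$$

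**Step 3: all residuals.** Give client $s$ any $u\in\mathcal R_s$. Give another client the residual $a\cdot\theta$ with $|a|\le\varepsilon$, and give the rest $0$. By (4) and (5),
$$\int e^{u+a\cdot\theta}(\Gamma+D_s^u+a\cdot k\phi)\,\pi_0=0.$$
Subtract (6), applied to $u+a\cdot\theta$, to get
$$\int e^{a\cdot\theta}e^u(D_s^u-\nabla u\cdot k\phi)\,\pi_0=0.$$
By (U), $D_s^u=\nabla u\cdot k\phi$ almost everywhere. Letting $\phi$ range over the indicators of a countable generating algebra gives (2).

**Converse.** By (2), $\sum_sD_s^{r_s}=\nabla r\cdot k\phi$. By (3), equation (6) holds, and (6) with $u=r$ is (4). This argument works for every $S$. ∎

**Proof of Lemma 1.** For almost every $\theta$, (2) gives $f_sK_s^0(\theta,\cdot)+a\cdot k(\theta,\cdot)\ge0$ for all $s$ and all $a$ in a countable dense subset of $\{|a|\le L_s\}$. Take densities with respect to a common dominating measure and minimize over $a$. This yields
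$$f_sK_s^0(\theta,\cdot)\ge L_s\,|k|(\theta,\cdot),$$
where $|k|$ is the variation measure for the Euclidean norm.

Comparing total masses gives $|k|(\theta,\mathbb R^d)\le1/G$. Summing over $s$ gives $P^0\ge L|k|$, so
$$P=P^0+\nabla r\cdot k\ge(L-\rho)|k|.$$
Let $w$ be a jointly measurable density of $k$ with respect to $P$. Then $|w|\le1/(L-\rho)$ and $\int|w|\,P(\theta,dy)\le1/G$. Multiplying these bounds gives the second moment. The mean is zero because $k$ has total mass zero. ∎

## Appendix C. Proof of Theorem 2 and its corollaries: Lower bounds

An exact relay preserves a law equivalent to Lebesgue measure. A chain with an absolutely continuous start therefore avoids the exceptional null sets above. We set $w=0$ on them.

**Proof of Theorem 2.** For $|a|<L-\rho$, Lemma 1 shows that $P_a=(1+a\cdot w)P$ is a Markov kernel. It equals $P^0+(\nabla r+a)\cdot k$ almost everywhere. By (6), it preserves $\pi^a\propto e^{a\cdot\theta}\pi$.

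Put $w_t=w(\theta_{t-1},\theta_t)$. For $\psi\in L^2(\pi;\mathbb R^d)$ and $0\le t\le T$, a change of measure gives
$$\mathbb E\Big[\frac{e^{a\cdot\theta_0}}{\int e^{a\cdot\theta}d\pi}\prod_{j=1}^T(1+a\cdot w_j)\ \psi(\theta_t)\Big]=\int\psi\,d\pi^a.$$
Take the divergence in $a$ at $a=0$. We may differentiate under the expectation because $w$ is bounded and $\pi$ has all exponential moments. The result is
$$\mathbb E[Z\cdot\psi(\theta_t)]=\mathbb E_\pi[(\theta-\bar\theta)\cdot\psi(\theta)],\qquad Z=\theta_0-\bar\theta+\sum_{j=1}^Tw_j.\tag{7}$$
By Lemma 1, the $w_j$ are martingale differences, and $\mathbb E|Z|^2\le V+T/\Lambda$.

Choose $\psi(\theta)=\theta-\bar\theta$ and average (7) over $t=1,\dots,T$. This gives $\mathbb E[Z\cdot(\hat\theta-\bar\theta)]=V$. The Cauchy–Schwarz inequality now gives the MSE bound.

For the jump bound, use the same $\psi$ with $T=t=1$, and write $\Delta=\theta_1-\theta_0$. Stationarity, (7) and $\mathbb E[w_1|\theta_0]=0$ give
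$$\tfrac12\mathbb E|\Delta|^2=V-\mathbb E[(\theta_0-\bar\theta)\cdot(\theta_1-\bar\theta)]=\mathbb E[w_1\cdot\Delta]\le\sqrt{\mathbb E|\Delta|^2/\Lambda}.$$
Hence $\mathbb E|\Delta|^2\le4/\Lambda$. ∎

**Proof of Corollary 1.** Let $Y_t$ be the mean of the iterates reported in visit $t$, and let $\psi(\theta)=\mathbb E[Y_1|\theta_0=\theta]-\bar\theta$. Let $\tilde\theta$ be a uniformly chosen iterate of the first visit.

By assumption $\tilde\theta\sim\pi$, and Theorem 2 gives $\mathbb E|\tilde\theta-\theta_0|^2\le4/\Lambda$. Therefore
$$\mathbb E|Y_1-\theta_0|^2\le\frac4\Lambda,\qquad\mathbb E_\pi[(\theta-\bar\theta)\cdot\psi]=V-\tfrac12\mathbb E|\tilde\theta-\theta_0|^2\ge V-\frac2\Lambda.$$

Split the error of the overall average as
$$\frac1T\sum_{t=1}^T\psi(\theta_{t-1})+\frac1T\sum_{t=1}^T\big(Y_t-\bar\theta-\psi(\theta_{t-1})\big).$$
Equation (7) and Cauchy–Schwarz bound the $L^2$ norm of the first term from below. The second term is an average of martingale differences with second moments at most $4/\Lambda$. The root MSE is thus at least
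$$\frac{V-2/\Lambda}{\sqrt{V+T/\Lambda}}-\frac2{\sqrt{\Lambda T}}\ \ge\ \Big(\frac{0.9}{\sqrt2}-0.1\Big)V\sqrt{\frac\Lambda T}\ \ge\ \frac V2\sqrt{\frac\Lambda T},$$
where we used $T\ge\Lambda V\ge20$. ∎

**Proof of Corollary 2.** Take $a_s=(L_s/L)\mu$ with $|\mu|\le L/2$, so that $\bar\theta=\mu$. Let $w$ be the function of Lemma 1 for the instance $\mu=0$.

Relative to that instance, the path has likelihood $\prod_{t=1}^T(1+\mu\cdot w_t)$. This is a polynomial in $\mu$ whose factors lie in $[\frac12,\frac32]$, so the model is regular. The score is a sum of martingale differences $w_t/(1+\mu\cdot w_t)$. Each has conditional second moment
$$\int\frac{|w|^2}{1+\mu\cdot w}\,P^0(\theta,dy)\le\frac2{GL}.$$
Hence $\operatorname{tr}\mathcal I(\mu)\le2T/(GL)$.

Use the product of squared-cosine priors on $[-c,c]^d$, with $c=L/(2\sqrt d)$. Each factor has Fisher information at most $10/c^2$, so the total is at most $40d^2/L^2$. By (F4), the Bayes MSE is at least
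$$\frac{d^2}{2T/(GL)+40d^2/L^2}\ge\min\Big\{\frac{d^2GL}{4T},\frac{L^2}{80}\Big\}.\qquad∎$$

## Appendix D. Proof of Theorem 3 and Proposition 1: Upper bounds

**Exactness of Algorithm 1.** Let $(\Theta_t,v_t)$ be the process of Step 3, started with a uniform velocity. Let $\tau$ be the exponential time. The kernels satisfy (2), with
$$k\phi(\theta)=\frac LG\,\ell\,\mathbb E_\theta[v_0\,\phi(\Theta_\tau)],\qquad P^0\phi(\theta)-\phi(\theta)=\frac LG\,\mathbb E_\theta[\phi(\Theta_\tau)-\phi(\Theta_0)].$$

Now let $\Theta_0\sim\pi_0$. Applying (F3) on almost every line shows that the process is stationary. For $g\in C_c^\infty$, put $H(t)=\mathbb E[v_0\cdot\nabla g(\Theta_0)\,\phi(\Theta_t)]$. Using stationarity in both equalities,
$$\mathbb E\big[g(\Theta_0)(\phi(\Theta_t)-\phi(\Theta_0))\big]=\mathbb E\big[(g(\Theta_0)-g(\Theta_t))\phi(\Theta_t)\big]=-\int_0^tH(t')\,dt'.$$
Since $\tau$ is exponential with mean $\ell$, we have $\mathbb E\int_0^\tau H=\ell\,\mathbb EH(\tau)$. Averaging the display over $t=\tau$ therefore gives (3). By Theorem 1, the relay is exact.

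**The MSE bound.** Averaged over clients, the chain stays put with probability $1-L/G$. Otherwise it runs Steps 3 and 4 with direction density $1+\ell\,v\cdot\nabla r\ge\frac12$. The unordered pair $\{\pm v\}$ is uniform and independent of $\theta_0$. Given this pair and $\theta_0$, each sign has probability at least $1/4$.

Condition on the line of motion. Parametrize it so that $\pi_0$ is proportional to $e^{-x^2/2}$ on it, and let $\gamma$ be the conditional density of $\pi$.

Consider a move from $x$ to $y$ with $|y|\le|x|$, and put $z=y-x$. The integrated reversal rate is $0$ if $xy\ge0$, and $y^2/2\le z^2/8$ otherwise. The density of this move is therefore at least
$$\frac1{4\ell}e^{-|z|/\ell-z^2/8}\ \ge\ \frac{e^{-1/2}}{4\ell}e^{-z^2/\ell^2}\ \ge\ \frac14\,\mathcal N(z|0,\ell^2/2).$$
Here we used $|z|/\ell\le\frac12+z^2/(2\ell^2)$ and $\ell\le\frac12$.

By symmetry in $x$ and $y$, the conditional mean of $\frac12(\phi(\theta_1)-\phi(\theta_0))^2$ is at least
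$$\frac18\cdot\frac12\iint\min\{\gamma(x),\gamma(y)\}\,\mathcal N(y-x|0,\ell^2/2)\,(\phi(x)-\phi(y))^2\,dx\,dy.$$
This is one eighth of the Dirichlet form of random-walk Metropolis for $\gamma$. By (F1) in dimension one, it is at least $c\,\ell^2\operatorname{Var}_\gamma\phi$ for a universal $c>0$.

A uniform direction is a uniformly chosen member of a uniformly random orthonormal basis. So (F2) gives $\mathbb E\operatorname{Var}_\gamma\phi\ge\operatorname{Var}_\pi\phi/(4d)$. Altogether,
$$\mathcal E_P(\phi)\ge\frac LG\cdot\frac{c\,\ell^2}{4d}\operatorname{Var}_\pi\phi=\frac c{16\,dGL}\operatorname{Var}_\pi\phi.$$
Lemma 2 completes the proof. ∎

**Proof of Proposition 1.** The probability of moving is at most $\frac12e^{\sigma^2|a|^2/2}\le\frac12e^{1/8}<1$, so the kernels are well defined. Off the diagonal, $\pi(d\theta)P(\theta,dy)$ is proportional to
$$\pi_0(d\theta)Q(\theta,dy)\,\big(e^{a_1\cdot y+a_2\cdot\theta}+e^{a_1\cdot\theta+a_2\cdot y}\big).$$
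This is symmetric in $(\theta,y)$, which proves exactness.

If $a_1+a_2=0$, then $\pi=\pi_0$ and
$$P(\theta,dy)\ge\tfrac12\cosh\big(a_1\cdot(y-\theta)\big)\,Q(\theta,dy)\ge\tfrac12Q(\theta,dy).$$
Since $d\sigma^2\le1$, (F1) gives $\mathcal E_P(\phi)\ge\frac12c_0e^{-2}\sigma^2\operatorname{Var}_\pi\phi$. Apply Lemma 2 to each coordinate and sum. ∎

## Appendix E. Proof of Theorem 4: Small bias

**Step 1: the kernel cannot inflate nearby posteriors.** Choose $2n$ disjoint groups, each of $\lfloor S/(2n)\rfloor\ge S/(4n)$ clients. Let $u$ be $b$-Lipschitz, where $b=L/(8n)$, and let $\nu\propto e^u\pi$.

Form instance $j$ by splitting $u$ equally among the clients of group $j$ and adding the pieces to their residuals. Each piece is $L/(2S)$-Lipschitz, so the instance is admissible. Its posterior is $\nu$. Call its kernel $P^{(j)}$.

Every set $J$ of at most $n$ clients misses at least $n$ groups. Hence $nP\le\sum_{j=1}^{2n}P^{(j)}$, and $\delta$-exactness gives
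$$\nu P(A)\le2\nu(A)+2\delta\quad\text{for every Borel set }A.\tag{8}$$

**Step 2: projections.** Fix $t>0$ and an orthogonal projection $\Pi$ of rank $d_\delta$. On the range of $\Pi$, let $\Xi$ be an independent homogeneous Poisson process with one expected point in a ball of radius $2t$. A ball of radius $t$ then contains a point with probability
$$\kappa=1-e^{-2^{-d_\delta}}\ge2^{-d_\delta-1}\ge\sqrt\delta/2.$$

For each realization of $\Xi$, put
$$A=\{\theta:\operatorname{dist}(\Pi\theta,\Xi)<t\},\qquad u(\theta)=b\min\{(\operatorname{dist}(\Pi\theta,\Xi)-t)_+,\,t\}.$$
Then $u$ is $b$-Lipschitz, $0\le u\le bt$, and $u=0$ on $A$. Multiplying (8) by $\int e^ud\pi$ gives
$$\mathbb E\big[e^{u(\theta_0)}\mathbf 1_A(\theta_1)\big]\le2\pi(A)+2\delta e^{bt}.$$

Now average over $\Xi$, and write $\Delta=\theta_1-\theta_0$. If $|\Pi\Delta|\ge3t$, the open ball of radius $2t$ around $\Pi\theta_0$ is disjoint from the open ball of radius $t$ around $\Pi\theta_1$. With probability $\kappa/e$, the first ball is empty and the second is not. In that case $u(\theta_0)=bt$ and $\theta_1\in A$. Therefore
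$$e^{bt}\,\frac\kappa e\,\mathbb P(|\Pi\Delta|\ge3t)\le2\kappa+2\delta e^{bt},$$
and so $\mathbb P(|\Pi\Delta|\ge3t)\le2e\cdot e^{-bt}+4e\sqrt\delta$.

**Step 3: a random projection.** Let $\Pi$ be uniformly random and independent of the chain. For a unit vector $x$, the variable $|\Pi x|^2$ has mean $d_\delta/d$ and second moment
$$\frac{d_\delta(d_\delta+2)}{d(d+2)}\le3\Big(\frac{d_\delta}d\Big)^2.$$
By the Paley–Zygmund inequality, $|\Pi x|\ge\frac12\sqrt{d_\delta/d}$ with probability at least $3/16$. Hence
$$\mathbb P\big(|\Delta|\ge6t\sqrt{d/d_\delta}\big)\le\tfrac{16}3\big(2e\cdot e^{-bt}+4e\sqrt\delta\big)\le30e^{-bt}+60\sqrt\delta.$$
Taking $t=z/b$ proves the theorem. ∎

**Sharpness for $n=1$.** Take $f_s=1/S$. Run Algorithm 1 with $\ell=L^{-1}\sqrt{d/(2\log(1/\delta))}$, and clip the term $\ell(L/L_s)\,v\cdot\nabla r_s$ to $[-1,1]$. The clipped term is odd in $v$, so Step 2 still defines a probability density.

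The exactness proof in Appendix D is linear in the direction density and holds for every $\ell$. The unclipped signed kernel therefore preserves $\pi$. For a uniform unit vector $v$, we have $\mathbb P(|v\cdot e_1|>x)\le2e^{-dx^2/2}$. So clipping changes the direction density in $L^1$ by at most
$$\mathbb E\big(\ell L|v\cdot e_1|-1\big)_+\le2\int_1^\infty\delta^{y^2}dy\le\delta.$$
The clipped relay is thus $\delta$-exact.

Use whichever of this relay and the original Algorithm 1 has the larger $\ell$. That value is within a universal constant factor of $L^{-1}\sqrt{d/d_\delta}$ and does not exceed it. If $\pi=\pi_0=\mathcal N(0,I)$ and $\ell\le1$, then with probability bounded below by a universal constant, $\tau\in[\ell,2\ell]$ and no reversal occurs before time $2$. On that event, $|\theta_1-\theta_0|\ge\ell$.
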